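# THE EXPECTED NUMBER OF EXTREME POINTS OF A SLIGHTLY BIASED RANDOM LINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

Orient $m$ distinct hyperplanes in $\mathbb R^n$ by independent coin tosses, and condition on the feasible region being $n$-dimensional. For fair coins, Berenguer and Smith proved that the region has at most $2^n$ extreme points on average, however degenerate the hyperplanes. We show that this bound is unstable. As the permitted bias of the coins decreases to zero, the supremum of the average, over all $m$ and all such hyperplanes, tends to an explicit number $M_n$. This number equals $2^n$ for $n\le 18$, exceeds $2^n$ for every $n\ge 19$, and has exponential growth rate $2.1069\ldots$. The examples have integer coefficients and exist for every nonzero bias.

*Key words:* Random linear program, sign invariance, degeneracy, arrangement of hyperplanes, extreme points.

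Many average case results in linear programming assume sign invariance, meaning that a fair coin decides the direction of each inequality. For hyperplanes in general position, May and Smith (1982) and Adler and Berenguer (1981) deduced that the mean number of extreme points is at most $2^n$. Berenguer and Smith (1986) removed the general position hypothesis. The corresponding comparison with the cube for faces of other dimensions is due to Varchenko (1989) and to Fukuda, Tamura and Tokuyama (1993). All of these results give equal weight to the regions cut out by the hyperplanes.

The model of Berenguer and Smith provides for biased coins, although their theorem uses fair ones. When the number of hyperplanes through a vertex is bounded, their proof also shows that a small bias changes the bound only slightly. It is natural to expect the same for arbitrary degeneracy. We show that this is false from dimension 19 onward, by a factor exponential in the dimension, and we prove that our examples are optimal in every dimension as the bias tends to zero. We know of no earlier example or determination of such a jump.

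The examples are built on the wedge operation of Klee and Walkup (1967). The matching upper bound uses theorems of McMullen (1970), Zaslavsky (1977), and Haussler, Littlestone and Warmuth (1994). It also borrows a charging device from Chiba and Nishizeki (1985), and random sampling in the manner of Clarkson and Shor (1989) and of the well known probabilistic proof of the crossing lemma.

## 1. A model for biased random linear programs

Let $a_ix=b_i$, $i=1,\dots,m$, be distinct hyperplanes in $\mathbb R^n$. They partition the space into closed $n$-dimensional *regions*. Independently for each $i$, impose $a_ix\ge b_i$ with probability $p_i$, and $a_ix\le b_i$ otherwise. The *bias* of the program is $\max_i|p_i-\frac12|$.

Let $E$ be the expected number of extreme points of the feasible set, given that it is $n$-dimensional. This is the quantity $E_n(m,n)$ to which Berenguer and Smith reduce their theorem. For $0\le\varepsilon<\frac12$ put

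$$S_n(\varepsilon)=\sup E,$$

the supremum being over all $m$ and all programs of bias at most $\varepsilon$. Allowing random distinct hyperplanes, independent of the coins, does not change the supremum. The results of Berenguer and Smith give $S_n(0)=2^n$.

For $j>d$, let $U(j,d)$ be the largest number of vertices of a $d$-polytope with at most $j$ facets. By McMullen (1970), the maximum is attained by simple polytopes dual to cyclic ones, and

$$U(j,2k)=\frac{j}{j-k}\binom{j-k}{k},\qquad U(j,2k+1)=2\binom{j-k-1}{k}.$$

The same bound holds for unbounded polyhedra.¹ Define

$$M_n=\max_{0\le d<n/2}2^{n-2d}\,U(n-d,d)=\max_{0\le k<n/4}2^{n-4k}\,\frac{n-2k}{n-3k}\binom{n-3k}{k}.$$

The two maxima agree because the term $d=2k+1$ is smaller than the term $d=2k$.

The term $k=0$ is $2^n$, and the term $k=1$ is $2^n(n-2)/16$. For $n\le18$ and $k\ge2$, the term is at most $2^n\cdot 2\cdot12^k/(16^kk!)<2^n$. Hence $M_n>2^n$ exactly when $n\ge19$.

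Furthermore, $M_n$ is within a factor $O(n)$ of $\sigma_n=\sum_{k\le n/4}2^{n-4k}\binom{n-3k}{k}$, and $\sigma_n=2\sigma_{n-1}+\sigma_{n-4}$. Thus $M_n^{1/n}$ tends to $\lambda=2.1069\ldots$, the positive root of $\lambda^4=2\lambda^3+1$.

¹ Suppose the polyhedron has a vertex, and homogenize its facet inequalities. If the resulting cone is pointed, it is the cone over a $d$-polytope with at most $j$ facets, and each original vertex gives an extreme ray. Otherwise all the facet hyperplanes share a point, and there is only one vertex.

## 2. A lower bound on the expected number of extreme points for an arbitrary bias

**Theorem 1.** *Let $\frac12<p<1$ and $\theta=(1-p)/p$. For all positive integers $n$ and $T$ there is a program in $\mathbb R^n$, with at most $2nT$ distinct hyperplanes, integer coefficients and all $p_i=p$, for which*

$$E\ge(1-2n\theta^T)M_n .$$

*In particular $S_n(\varepsilon)\ge M_n$ for every $0<\varepsilon<\frac12$.*

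The case $p<\frac12$ follows by changing the signs of the data. We first describe the typical feasible region.

**Lemma 1.** *Let $P=\{x\in\mathbb R^d:h_i(x)\ge0,\ i=1,\dots,j\}$ be a simple $d$-polytope with $j$ facets. For $d=0$ take instead all $h_i=1$. Then*

$$\widehat P=\{(x,y)\in\mathbb R^d\times\mathbb R^j:\ 0\le y_i\le h_i(x),\ i=1,\dots,j\}$$

*is a $(d+j)$-polytope with $2^{j-d}$ times as many vertices as $P$.*

**Proof.** The points of $\widehat P$ have $x\in P$ and $y_i=z_ih_i(x)$, with $z\in[0,1]^j$. This expression is affine in $x$ and in $z$ separately. At an extreme point, therefore, $x$ is a vertex of $P$ and each $y_i$ is $0$ or $h_i(x)$. Conversely, all such points are extreme. At a vertex of $P$ exactly $j-d$ of the $h_i$ are nonzero. □

**Proof of Theorem 1.** Choose $d$ attaining $M_n$, and let $j=n-d$. Take $P$ as in Lemma 1, with integer coefficients and $U(j,d)$ vertices. Then $\widehat P$ has $M_n$ vertices. Use the distinct hyperplanes

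$$y_i=t\,h_i(x),\qquad i=1,\dots,j,\quad t=1-T,\dots,T.$$

Give probability $p$ to the direction $y_i\ge th_i(x)$ when $t\le0$, and to $y_i\le th_i(x)$ when $t\ge1$. A region violating $v$ of these preferred inequalities has probability proportional to its *weight* $\theta^v$.

For fixed $i$, the $2T$ hyperplanes correspond to lines through the origin of the $(h_i,y_i)$-plane. One sector violates no preferred inequality, and each positive number of violations occurs in at most two sectors. The total weight of all regions is thus at most $\big((1+\theta)/(1-\theta)\big)^j$.

For integers $u_1,\dots,u_j$ with $|u_i|<T$, the set

$$u_ih_i(x)\le y_i\le(u_i+1)h_i(x),\qquad i=1,\dots,j,$$

is a region of weight $\theta^{\sum|u_i|}$. The substitution $y_i\mapsto y_i-u_ih_i(x)$ maps it affinely onto $\widehat P$. Together these regions have weight $\big((1+\theta-2\theta^T)/(1-\theta)\big)^j$, so their conditional probability is at least $1-2j\theta^T$. □

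For example, take a 17-gon for $P$, with $p=0.51$ and $T=200$. The program has 19 variables and 6800 constraints. It has $E>550\,000$, whereas $2^{19}=524\,288$.

## 3. A matching upper bound for a vanishing bias

**Theorem 2.** *For each fixed $n$, $S_n(\varepsilon)$ is finite for all $\varepsilon<\frac12$, and*

$$\lim_{\varepsilon\downarrow0}S_n(\varepsilon)=M_n .$$

We shall write the biased distribution as a mixture of uniform distributions on the regions inside a random polyhedron $K$. The number of extreme points is then controlled by the sections of $K$. The main step shows that, with negligible exceptions, a $d$-dimensional section has at most $n-d$ facets, like the polytope $P$ above. Several lemmas are required.

**Definitions.** Faces are always nonempty. A polyhedron is *pointed* if it has a vertex, and a *ridge* is a face of codimension two. When hyperplanes partition a polyhedron, a *wall* is a common facet of two of the parts.

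For a pointed $d$-polyhedron $P$, let $\varphi_k(P)$ count the chains of faces $G_k\subset G_{k+1}\subset\dots\subset G_d=P$ with $\dim G_i=i$. Chains with $k=0$ are *flags*. Note that $1=\varphi_d(P)\le\dots\le\varphi_0(P)$.

**Lemma 2** (Haussler, Littlestone and Warmuth (1994)). *If distinct hyperplanes partition a polyhedron of dimension at most $n$, each wall can be assigned to one of its two parts, its owner, so that no part owns more than $n$ walls.*

Their theorem concerns any set of $0$–$1$ vectors of Vapnik–Chervonenkis dimension at most $n$. It states that the graph joining vectors which differ in one coordinate has an orientation with all out-degrees at most $n$. It applies to the sign vectors of the parts, since $n+1$ hyperplanes in dimension at most $n$ never form $2^{n+1}$ regions.

**Lemma 3.** *Let $P$ be a pointed $d$-polyhedron.*

*(i) For $k<d$ we have $\varphi_k(P)=\sum_Y\varphi_k(Y)$, summed over the facets $Y$. Each term satisfies $\varphi_k(Y)\le\varphi_{k+1}(P)$.*

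*(ii) If a hyperplane cuts $P$ into $P'$ and $P''$ with common facet $W$, then*

$$\varphi_k(P)\le\varphi_k(P')+\varphi_k(P'')\le\varphi_k(P)+(2d+1)\varphi_0(W).$$

**Proof.** (i) The identity is immediate. Given $G_k\subset\dots\subset G_{d-1}=Y$, set $G'_d=P$. For $i=d-2,\dots,k$, let $G'_{i+1}$ be the face strictly between $G_i$ and $G'_{i+2}$ other than $G_{i+1}$. Inductively $G'_{i+1}\cap Y=G_i$, so the new chain determines the given one.

(ii) Call a face $G$ of $P$ *split* if it has points strictly on both sides of the hyperplane. A face of $P'$ is either *old*, of the form $G\cap P'$ with the dimension of $G$, or *new*, of the form $G\cap W$ with $G$ split.

Consider a chain of $P$ and its first member not contained in the hyperplane. The chain yields a chain of old faces on each side that this member enters, which proves the first inequality. If the member is split, it must be $G_k$, because a face having a facet in the hyperplane is not split. The chain is then determined by its intersection with $W$. Hence at most $\varphi_0(W)$ chains are counted twice.

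Now consider a chain of $P'$ whose last new member is $G_t=G\cap W$. Then $G_{t+1}=G\cap P'$, and all later members come from split faces. The chain is therefore determined by $t$ and by the chain $G_k,\dots,G_t,G_{t+2}\cap W,\dots,G_d\cap W$ of $W$. There are at most $d\varphi_0(W)$ such chains on each side. □

From now on we assume that the partition of $\mathbb R^n$ has a vertex, since otherwise $E=0$. All its faces are then pointed. Let $C$ be the random feasible region. All expectations $\mathbb E$ are conditional on its being $n$-dimensional.

Two regions sharing a wall differ in one coin, so their combined probability is at most $(\frac12-\varepsilon)^{-1}$ times that of the owner. Lemmas 2 and 3(i) give $\mathbb E\varphi_k(C)\le n(\frac12-\varepsilon)^{-1}\mathbb E\varphi_{k+1}(C)$. Consequently

$$E\le\mathbb E\,\varphi_0(C)\le\big(n/(\tfrac12-\varepsilon)\big)^n. \tag{1}$$

**Lemma 4.** *Let $Q$ be a pointed polyhedron of dimension $d+1$, where $1\le d<n$. Let $\mathcal H$ be a finite set of hyperplanes of its affine hull, each meeting its relative interior.*

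*(i) If each member of $\mathcal H$ contains two ridges of $Q$, and no two members meet in the relative interior of $Q$, then $|\mathcal H|\le\varphi_0(Q)$.*

*(ii) In general, let $t(Y)$ be the number of members containing the ridge $Y$. For $k<d$,*

$$\sum_Y t(Y)\varphi_k(Y)\le\varphi_k(Q)+2n\sum_F\varphi_{k+1}(F),$$

*where $F$ runs over the walls of the partition of $Q$ by $\mathcal H$.*

**Proof.** The members through a ridge $Y$ divide the dihedral angle of $Q$ at $Y$ into linearly ordered wedges.

(i) Choose a relative interior point $o$ of $Q$ on no member. For each ridge, mark the members through it that bound the wedge containing $o$. There are at most two per ridge, so at most $\varphi_{d-1}(Q)\le\varphi_0(Q)$ members are marked.

Suppose $X$ is unmarked and contains the ridges $Y_1\ne Y_2$. For $i=1,2$ there is a member through $Y_i$ lying between $X$ and $o$. Write it as $f_i=0$, with $f_i(o)>0$. At relative interior points of $Y_1$ and $Y_2$, and at $o$, the signs of $(f_1,f_2)$ are respectively

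$$(0,-),\qquad(-,0),\qquad(+,+).$$

The two members are therefore distinct, and both contain a convex combination of these three points with positive coefficients. That point is relatively interior to $Q$, a contradiction.

(ii) Let $t=t(Y)\ge3$, and let $Y'$ be one of the parts into which the remaining members cut $Y$. Around $Y'$ lie consecutive walls $F_1,\dots,F_t$, each having $Y'$ as a facet. For $1<i<t$, the owner of $F_i$ also has one of $F_{i-1},F_{i+1}$ as a wall. Charge $\varphi_k(Y')$ to that wall $F$. By Lemma 3(ii), the charges arising from $Y$ total at least $(t-2)\varphi_k(Y)$.

The walls $F$ and $F_i$ determine $Y'=F\cap F_i$, and $F_i$ is owned by one of the two parts adjacent to $F$. So $F$ is charged at most $2n$ times. By Lemma 3(i), each charge is at most $\varphi_{k+1}(F)$. Finally $2\sum_Y\varphi_k(Y)=\varphi_k(Q)$. □

We next describe the mixture. Let $\eta$ be a positive number with $8\varepsilon\le\eta\le\frac12$. Declare each constraint *frozen* with probability $\eta$, independently. Use a fair coin for an unfrozen constraint, and a coin of probability $\frac12+(p_i-\frac12)/\eta$ for a frozen one. This reproduces the probabilities $p_i$.

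Let $K$ be the intersection of the frozen half-spaces, and let $N$ be the number of regions in $K$. Two facts will be used.

- Given the frozen constraints and their directions, $C$ is uniform among these $N$ regions.
- Given $C$, the constraints are frozen independently, with probabilities between $\eta/2$ and $2\eta$. This follows from Bayes' rule, as all the coin probabilities lie in $[\frac38,\frac58]$.

For a quantity $q$ depending on the frozen data, write $\langle q\rangle=\mathbb E(q/N)$. For a function $w$ of the frozen data and of a flag $\Phi=(F_0,\dots,F_n)$ of a region, write

$$[w]=\Big\langle\sum_{\Phi\text{ in }K}w(\Phi)\Big\rangle=\mathbb E\sum_{\Phi\text{ of }C}w(\Phi).$$

A condition inside square brackets stands for its indicator. By (1), $[1]\le(3n)^n$.

**Definitions.** For a nonempty convex set $G\subseteq K$, let $L(G)$ be the intersection of the frozen hyperplanes containing $G$. The empty intersection is $\mathbb R^n$. Let $g(G)$ be the number of hyperplanes that contain $G$ but not $L(G)$, and put $g(\Phi)=\max_kg(F_k)$.

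An *interior flat* is an intersection $X$ of some of the hyperplanes, possibly none, that meets the interior of $K$. Its *section* is $P_X=X\cap K$. A face $G$ of $P_X$ has affine hull $X\cap L(G)$. Let $l(X)$ be the number of hyperplanes containing $X$. Let $\tau(X)=\sum\varphi_0(F)$, summed over the faces $F\subseteq P_X$ of the partition with $\dim F=\dim X$. Each such $F$ has $g(F)=l(X)$, and every region containing it lies in $K$.

Finally, let $\mu(X)$ be the absolute Möbius value of $X$. By Whitney's formula,

$$\mu(X)=\sum(-1)^{|S|-\operatorname{codim}X},$$

summed over the sets $S$ of hyperplanes with intersection $X$. Zaslavsky (1977, p. 275) proved that

$$N=\sum_{X\text{ interior}}\mu(X); \tag{2}$$

see also Dorpalen-Barry, Kim and Reiner (2019, Theorem 2.9). Applied to the hyperplanes containing $X$, with none frozen, (2) shows that they form at least $\mu(X)$ regions.

The next lemma extends Lemma 3 of Berenguer and Smith to vertices on the boundary of $K$.

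**Lemma 5.** *Let $v\in K$ be a vertex of the partition. At most $2^{\dim L(v)}\sum\mu(X)$ regions in $K$ contain $v$, where $X$ runs over the interior flats for which $v$ is a vertex of $P_X$.*

**Proof.** Take $v=0$ and $L=L(v)$. Let $O$ be the intersection of the open frozen half-spaces whose boundaries contain $v$, and let $\mathcal A$ be the set of unfrozen hyperplanes through $v$. Then $O$ is nonempty, open and convex, $O+L=O$, and $L\cap\bigcap\mathcal A=\{0\}$.

Let $R$ be the number of parts into which $\mathcal A$ cuts $O$. Let $f$ be the sum of $(-1)^{|S|-\operatorname{codim}\bigcap S}$ over those $S\subseteq\mathcal A$ whose intersection meets $O$ and meets $L$ only in $0$. The assertion is $R\le2^{\dim L}f$. We prove it for all triples $(\mathcal A,O,L)$ with the stated properties, by induction on $|\mathcal A|$.

Suppose some $H\in\mathcal A$ can be deleted while keeping $L\cap\bigcap\mathcal A=\{0\}$. Each of $R$ and $f$ is the sum of its value after deleting $H$ and its value after intersecting everything with $H$. Here coincident traces on $H$ may be merged without changing $f$, and the second summands vanish if $H$ misses $O$. Induction applies to the remaining triples.

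Otherwise $|\mathcal A|=\dim L$, so $R\le2^{\dim L}$. Only $S=\mathcal A$ can contribute to $f$. Its intersection is complementary to $L$ and so meets $O$. Thus $f=1$. □

**Definitions.** An interior flat $X$ of codimension $j$ is *good* if

(a) $P_X$ has at most $j$ facets, and

(b) $\operatorname{codim}L(G)\ge2k$ for every face $G$ of codimension $k$ in $P_X$.

It is *bad* if it is not good and $P_X$ is pointed. Flats of dimension zero are good. For each $X$ fix a set $B(X)$ of $j$ hyperplanes with intersection $X$. We say that $H\in B(X)$ *labels* a facet $Y$ of $P_X$ if $H\supseteq L(Y)$.

**Lemma 6.** *Let $X$ be bad.*

*(i) Either some facet of $P_X$ has no label, or two facets share a label.*

*(ii) If $H$ labels $Y$ and $Z=\bigcap(B(X)\setminus\{H\})$, then $Y$ is a ridge of $P_Z$, and $Z$ is bad.*

**Proof.** Let $d=n-j=\dim X$.

(i) Suppose not. Then (a) holds. A face $G$ of codimension $k$ lies in at least $k$ facets, so at least $k$ members of $B(X)$ contain $L(G)$. Hence

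$$d-k=\dim(X\cap L(G))\ge\dim L(G)-(j-k).$$

This is (b), so $X$ would be good.

(ii) Since $H\supseteq L(Y)$, we have $P_Z\cap L(Y)=P_X\cap L(Y)=Y$. So $Y$ is a ridge of $P_Z$, and $P_Z$ is pointed.

Suppose $Z$ were good. A section of $P_Z$ has no more facets than $P_Z$, so $X$ satisfies (a). If $G$ has codimension $k$ in $P_X$, the face $\widetilde G=P_Z\cap L(G)$ has dimension at most $\dim G+1$. It therefore has codimension at least $k$ in $P_Z$. As $L(\widetilde G)=L(G)$, $X$ also satisfies (b), a contradiction. □

Now fix $n$ and consider a sequence of programs, indexed by $\nu$, with biases $\varepsilon_\nu\to0$.

**Lemma 7.** *Along a subsequence one can choose positive $\eta_\nu\to0$, with $\eta_\nu\ge8\varepsilon_\nu$, so that*

$$\lim_{t\to\infty}\ \limsup_{\nu\to\infty}\ [g>t]=0 .$$

**Proof.** Sample each hyperplane with probability $x$, independently of the others and of $C$. For each flag of $C$ and each $k$, take the codimension of the intersection of the sampled hyperplanes containing $F_k$. Let $\rho_\nu(x)$ be the expected sum of all these codimensions. It is nondecreasing in $x$, and uniformly bounded by (1).

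Pass to a subsequence along which $\rho_\nu(1/t)$ has a limit $\alpha_t$ for every positive integer $t$. The $\alpha_t$ decrease to a limit $\alpha$. Choose integers $t_\nu\to\infty$ so slowly that $\rho_\nu(1/t_\nu)\to\alpha$ and $\varepsilon_\nu t_\nu\le\frac14$. Put $\eta_\nu=2/t_\nu$.

Given $C$, the frozen set is an independent sample with probabilities at least $1/t_\nu$. Enlarge it by a further independent sample of rate $1/(2t)$. For large $\nu$ the resulting probabilities are at most $1/t$. If $g(F_k)\ge2t$, the codimension at $F_k$ increases with probability at least $\frac12$. Therefore $\limsup_\nu[g\ge2t]\le2(\alpha_t-\alpha)$. □

We keep this subsequence and these $\eta_\nu$. Let $\beta_j=\sum\varphi_0(P_X)$, summed over the bad flats of codimension $j$.

**Lemma 8.** *For $j=0,\dots,n-1$, we have $\langle\beta_j\rangle\to0$.*

**Proof.** We use induction on $j$, with $\beta_{-1}=0$. Put $d=n-j$.

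*Unlabelled facets.* Let $u=\sum\varphi_0(Y)$, summed over the pairs $(X,Y)$ in which $X$ is bad of codimension $j$ and $Y$ is an unlabelled facet of $P_X$. We first show that $\langle u\rangle\to0$.

Each such $Y$ is a union of $(d-1)$-faces $F$ of the partition lying in $\partial K$. By Lemma 3(ii), $\varphi_0(Y)$ is at most the sum of their $\varphi_0(F)$.

Fix $F$, and let $c(F)$ count the chains $F\subset F_d\subset\dots\subset F_n\subseteq K$ of faces of the partition. At most $c(F)$ flats $X$ occur with $F$, since each is the affine hull of some $F_d$. Also at most $2^{g(F)}$ occur, since every member of $B(X)$ contains $F$ but not $L(F)=L(Y)$. Thus

$$u\le\sum_{\Phi\text{ in }K,\ F_{d-1}\subseteq\partial K}\min\{1,\ 2^{g(\Phi)}/c(F_{d-1})\}.$$

Given $C$ and a $(d-1)$-face $F$ of it, draw a short generic segment near a relative interior point of $F$, from $C$ to the opposite region. It crosses the hyperplanes containing $F$ one at a time, and crosses no others. If $F\subseteq\partial K$, one of them is frozen, and the regions visited before the first frozen one all lie in $K$. So if in addition $c(F)\le s$, one of the first $s$ hyperplanes is frozen. This has probability at most $2s\eta_\nu$. For all positive integers $s$ and $t$, therefore,

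$$\langle u\rangle\le[g>t]+(2^t/s+2s\eta_\nu)(3n)^n .$$

Let $\nu$, then $s$, then $t$ tend to infinity. Lemma 7 gives $\langle u\rangle\to0$.

*Labelled facets.* For each bad $Z$ of codimension $j-1$, let $\mathcal H_Z$ be the set of bad $X$ from which $Z$ arises as in Lemma 6(ii). Each $X$ belongs to at most $n$ of these sets. Fix $0<\gamma<1$ and put

$$D(X)=\sum_{X'}\min\{1,\gamma\, l(X')\}\,\tau(X'),\qquad D=\sum_XD(X).$$

Here $X$ runs over the interior flats of dimension $d$, and $X'$ over those of dimension $d-1$ contained in $X$. A flag counted by $\tau(X')$ extends to a flag of a region in $K$ in which $F_{d-1}$ spans $X'$ and $F_d$ spans $X$. Hence

$$\langle D\rangle\le[\min\{1,\gamma g\}]\le\gamma t(3n)^n+[g>t]\quad\text{for every }t. \tag{3}$$

With the frozen data fixed, retain each member of $\mathcal H_Z$ independently with probability $\gamma$. Given that $X$ is retained, another retained member contains a specified $X'\subset X$ with probability at most $\min\{1,\gamma l(X')\}$.

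Apply Lemma 4(i) to $Q=P_Z$ and to those retained members which contain two ridges and meet no other retained member in the interior of $K$. Take expectations, using $\tau(X')\ge1$. The number of members of $\mathcal H_Z$ containing two ridges is then at most

$$\varphi_0(P_Z)/\gamma+\sum_{X\in\mathcal H_Z}D(X).$$

Write $\beta_{j,k}=\sum\varphi_k(P_X)$, summed over the bad $X$ of codimension $j$, so that $\beta_{j,d}$ is their number. Summing over $Z$ and using Lemma 6, we get

$$\beta_{j,d}\le u+\beta_{j-1}/\gamma+nD. \tag{4}$$

Next apply Lemma 4(ii) to all the retained members. The walls in a retained $X$ arise by cutting $P_X$ along some of the flats $X'$, one after another. By Lemma 3(ii), the common facets created along $X'$ have at most $\tau(X')$ flags in all. The cut along $X'$ therefore raises the sum of $\varphi_{k+1}$ over the parts by at most $(2n+1)\tau(X')$. Taking expectations and dividing by $\gamma$ gives, for $k<d$,

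$$\sum_{X\in\mathcal H_Z}\ \sum_{Y}\varphi_k(Y)\le\frac{\varphi_0(P_Z)}{\gamma}+2n\sum_{X\in\mathcal H_Z}\big(\varphi_{k+1}(P_X)+(2n+1)D(X)\big),$$

where $Y$ runs over the ridges of $P_Z$ contained in $X$. By Lemma 6(ii), every labelled facet of a bad section of codimension $j$ appears on the left for some $Z$. Lemma 3(i) now yields

$$\beta_{j,k}\le u+\beta_{j-1}/\gamma+2n^2\beta_{j,k+1}+2n^2(2n+1)D. \tag{5}$$

Start from (4) and apply (5) for $k=d-1,\dots,0$. For a constant $c_n$ depending only on $n$, we obtain

$$\beta_j\le c_n\,(u+\beta_{j-1}/\gamma+D).$$

By the first step and the induction hypothesis, $\limsup\langle\beta_j\rangle\le c_n\limsup\langle D\rangle$. In (3) let $\gamma\to0$ and then $t\to\infty$. Lemma 7 completes the induction. □

**Proof of Theorem 2.** Finiteness follows from (1). The limit exists by monotonicity, and it is at least $M_n$ by Theorem 1. Choose programs whose biases tend to zero and whose values of $E$ tend to this limit. Pass to the subsequence of Lemma 7. By Lemma 5,

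$$E\le\Big\langle\sum_{X\text{ interior}}\mu(X)\sum_{v\text{ vertex of }P_X}2^{\dim L(v)}\Big\rangle .$$

Let $X$ be good, of dimension $d$. By (b), each term of the inner sum is at most $2^{n-2d}$. By (a), there are at most $U(n-d,d)$ terms if $d<n/2$, and at most one otherwise. The inner sum is thus at most $M_n$. By (2), the good flats contribute at most $M_n\langle N\rangle=M_n$.

The only other flats that contribute are bad, and each adds at most $2^n\mu(X)\varphi_0(P_X)$ to the sum. If $l(X)\le t$, then $\mu(X)\le2^t$. If $l(X)>t$, we use instead that each $d$-face of the partition in $P_X$ lies in at least $\mu(X)$ regions, all in $K$. Since $\varphi_0(P_X)\le\tau(X)$, the product $\mu(X)\varphi_0(P_X)$ is at most the number of flags in $K$ whose member $F_d$ spans $X$. All these flags have $g>t$. Altogether

$$E\le M_n+2^{n+t}\sum_{j=0}^{n-1}\langle\beta_j\rangle+n2^n\,[g>t].$$

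Let $\nu\to\infty$ and then $t\to\infty$. By Lemmas 7 and 8, the limit is at most $M_n$. □

## 4. Concluding remarks

The jump requires unbounded degeneracy. If at most $l$ hyperplanes pass through any vertex, the probabilities of the regions around a vertex differ by a factor of at most $\big((1+2\varepsilon)/(1-2\varepsilon)\big)^l$. The proof of Berenguer and Smith then bounds $E$ by $2^n$ times this factor. At the other extreme, repeated hyperplanes would let a biased coin force any prescribed polytope, and no finite bound would exist for $n\ge2$.

It also matters that we condition on an $n$-dimensional feasible set. Fix a generic objective. A feasible vertex is the unique optimum with probability at least $(\frac12-\varepsilon)^n$, since it suffices to orient $n$ independent constraints through it correctly. Conditioning only on nonemptiness therefore gives a mean of at most $(\frac12-\varepsilon)^{-n}$, with no jump. The two forms of conditioning share the bound $2^n$ for fair coins, but under a small bias they differ exponentially in $n$.

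The proof of Theorem 2 gives no rate of convergence, and we have not determined $S_n(\varepsilon)$ for fixed $\varepsilon>0$.

## References

[1] I. Adler and S.E. Berenguer, "Random linear programs", Operations Research Center Report 81-4, University of California (Berkeley, CA, 1981).

[2] S.E. Berenguer and R.L. Smith, "The expected number of extreme points of a random linear program", *Mathematical Programming* 35 (1986) 129–134.

[3] N. Chiba and T. Nishizeki, "Arboricity and subgraph listing algorithms", *SIAM Journal on Computing* 14 (1985) 210–223.

[4] K.L. Clarkson and P.W. Shor, "Applications of random sampling in computational geometry, II", *Discrete & Computational Geometry* 4 (1989) 387–421.

[5] G. Dorpalen-Barry, J.S. Kim and V. Reiner, "Whitney numbers for poset cones", arXiv:1906.00036 (2019).

[6] K. Fukuda, A. Tamura and T. Tokuyama, "A theorem on the average number of subfaces in arrangements and oriented matroids", *Geometriae Dedicata* 47 (1993) 129–142.

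[7] D. Haussler, N. Littlestone and M.K. Warmuth, "Predicting {0,1}-functions on randomly drawn points", *Information and Computation* 115 (1994) 248–292.

[8] V. Klee and D.W. Walkup, "The d-step conjecture for polyhedra of dimension d < 6", *Acta Mathematica* 117 (1967) 53–78.

[9] J.H. May and R.L. Smith, "Random polytopes: Their definition, generation, and aggregate properties", *Mathematical Programming* 24 (1982) 39–54.

[10] P. McMullen, "The maximum numbers of faces of a convex polytope", *Mathematika* 17 (1970) 179–184.

[11] A.N. Varchenko, "On the numbers of faces of a configuration of hyperplanes", *Soviet Mathematics Doklady* 38 (1989) 291–295.

[12] T. Zaslavsky, "A combinatorial analysis of topological dissections", *Advances in Mathematics* 25 (1977) 267–285.
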